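# A Short Proof of the Structure Theorem for Queues with Two Private User Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the revenue maximization problem of Heydaribeni and Anastasopoulos, in which an information designer sells recommendations to two equally likely types of users arriving at an unobservable queue. Their structure theorem says that an optimal policy either gives priority to one type according to the sign of the reward, or is a threshold policy apart from exceptional states that satisfy a common linear equation. We prove this theorem for every nonincreasing reward function, using one exchange between the types and one separating line in the plane in place of the KKT conditions of an infinite linear program. The statement concerns the states that the queue visits, and the threshold may be infinite. An exact example shows that this possibility cannot be excluded.

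## I. Introduction

The operator of a congested service usually knows how long the queue is, while each user knows how much she values the service. Two theories describe how such information is shared. In mechanism design [1], payments give agents a reason to disclose what they know. In information design [2], an informed sender commits to a disclosure rule in order to influence a receiver. Selling information to a privately informed buyer involves both [3].

Heydaribeni and Anastasopoulos [4] study such a problem for a queue with two user types. Their main result, Theorem 4 of [4], says that every solution of the designer's linear program has one of two forms. Their proof, the only one we know of, writes KKT conditions with six scalar multipliers and seven infinite sequences of multipliers, whose existence is taken for granted. It then analyzes these conditions in three lemmas.

In this paper, we give a direct proof. If an optimal policy does not have the first form, exchanging admissions between the types makes the designer's problem depend on only two averages of the backlog distribution. The optimum then lies on a supporting line of a convex set in the plane, and the equation of this line is the equation in the theorem. No result of [4] is used.

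Several of our ingredients come from earlier work. Lingenbrink and Iyer [5] describe signaling policies by linear inequalities on the stationary distribution, and obtain threshold results by perturbing that distribution. Anunrojwong, Iyer and Manshadi [6] treat heterogeneous users without payments, and study Pareto optimality through a convex set of welfare pairs in the plane. We borrow both viewpoints. We also use the threshold queues of Naor [7] as extreme points of the set of stationary distributions. This idea is standard in admission control; see Comte and Moyal [8] for a general version with finitely many states. Our contribution is the reduction that makes these tools sufficient for the problem of [4].

Section II recalls the model and Section III the designer's problem. Section IV states the theorem and two sufficient conditions for a finite threshold. Section V gives an example with an infinite threshold, and Section VI concludes. The proofs are in the Appendix.

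## II. Model

The model is that of [4]. A single exponential server works at rate 1, and users arrive in a Poisson stream of rate $\lambda>1$. Each user has a private type $i\in\{1,2\}$, and the types are equally likely. Joining at backlog $x\in\{0,1,\dots\}$ is worth $i\,v(x)$ to type $i$, where $v$ is nonincreasing.

Only the designer sees the backlog. A user who reports type $i$ pays a tax $t(i)$ and receives a binding recommendation, which is to join with probability $\sigma_i(x)=\sigma(1|x,i)$. When all users participate truthfully, the stationary distribution $\mu$ satisfies

$$\mu(x+1)=\lambda\mu(x)\,\frac{\sigma_1(x)+\sigma_2(x)}{2},\qquad x\ge0. \tag{1}$$

Define

$$\bar v=\sum_x v(x)\mu(x),\qquad q(i)=\sum_x v(x)\mu(x)\sigma_i(x).$$

By a *policy* we mean a $\sigma$ for which these quantities are defined: (1) is solved by a probability distribution $\mu$ with $\sum_x|v(x)|\mu(x)<\infty$.

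A user may also decline the recommendation, and then either leave or join at price $p$. This option is worth $(i\bar v-p)^+$, where $a^+=\max\{a,0\}$.

## III. Information Design Problem

The taxes in [4] are $t(1)=t_0+q(1)$ and $t(2)=t_0+2q(2)-q(1)$, with a free offset $t_0$. Truthful reports give the two types utilities $-t_0$ and $q(1)-t_0$. A false report lowers the first by $q(2)-q(1)$ and leaves the second unchanged. With these taxes, the designer's problem is

$$\begin{aligned}
\max_{\sigma,\,t_0}\quad&\lambda\,(t_0+q(2))\\
\text{s.t.}\quad&-t_0\ge(\bar v-p)^+,\\
&q(1)-t_0\ge(2\bar v-p)^+,\\
&q(2)\ge q(1).
\end{aligned}\tag{2}$$

This is problem (17) of [4]. Their linear program (18) is the same problem in the variables $\gamma(s,i,x)=\frac12\mu(x)\sigma(s|x,i)$. Equation (1) is linear in $\gamma$, so a convex combination of the $\gamma$'s of two policies again comes from a policy. We call it a *mixture*. Its $\mu$, $\bar v$, $q(1)$ and $q(2)$ are the corresponding convex combinations.

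The variables $\gamma$ do not determine $\sigma$ at states that are never visited. We therefore set $\sigma_1(x)=\sigma_2(x)=0$ whenever $\mu(x)=0$.

Taking $t_0$ as large as possible turns (2) into the problem of maximizing $\min\{A,B\}$ subject to $q(2)\ge q(1)$, where

$$A=q(2)-(\bar v-p)^+,\qquad B=q(1)+q(2)-(2\bar v-p)^+. \tag{3}$$

By (1), the stationary distributions of policies form the convex set

$$\mathcal D=\Big\{\nu\ge0:\ \sum_x\nu(x)=1,\ \ \sum_x|v(x)|\nu(x)<\infty,\ \ \nu(x+1)\le\lambda\nu(x)\ \ \forall x\Big\}.$$

Indeed, $\nu\in\mathcal D$ is obtained by admitting both types with probability $\nu(x+1)/(\lambda\nu(x))$ wherever $\nu(x)>0$. Equation (1) also shows that the average allocation $\bar q=(q(1)+q(2))/2$ depends only on the stationary distribution:

$$\bar q(\nu)=\frac1\lambda\sum_x v(x)\,\nu(x+1). \tag{4}$$

Hence $B=B(\nu)=2\bar q(\nu)-(2\bar v(\nu)-p)^+$ is a concave function on $\mathcal D$.

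## IV. Structural Properties

Write

$$Z_n=\sum_{x=0}^n\lambda^x,\qquad V_n=\sum_{x=0}^n\lambda^xv(x),\qquad V_{-1}=0.$$

**Theorem 1** (Theorem 4 of [4]). *Every solution $(\sigma,t_0)$ of (2) satisfies at least one of the following.*

- *Case 1: At every state $x$,*
  - *$v(x)>0$ and $\sigma_1(x)>0$ imply $\sigma_2(x)=1$;*
  - *$v(x)<0$ and $\sigma_2(x)>0$ imply $\sigma_1(x)=1$.*
- *Case 2: There are a threshold $\tilde x\in\{0,1,\dots\}\cup\{\infty\}$ and a set $\tilde{\mathcal X}$ of states below $\tilde x$ such that $\sigma_1(x)=\sigma_2(x)=0$ for $x\ge\tilde x$, and $\sigma_1(x)=\sigma_2(x)=1$ for $x<\tilde x$ outside $\tilde{\mathcal X}$. Moreover, a single pair $\epsilon_1>0$, $\psi\in\mathbb R$ satisfies*

$$2\epsilon_1V_n+\psi Z_n=V_{n-1}\qquad\text{for all }n\in\tilde{\mathcal X}. \tag{5}$$

The statement in [4] does not specify whether $\tilde x$ is finite, and its proof does not establish finiteness. Section V shows that the theorem would be false if finiteness were required.

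The idea of the proof is as follows. Case 1 says that no exchange of admissions between the types at a single state can raise $q(2)$. Such an exchange raises $A$ and preserves $B$, so if it is available at an optimum, then only $B$ limits the revenue.

To interpret (5), consider the policy that admits everyone below $n$ and nobody from $n$ on. Its stationary distribution is $\pi_n(x)=\lambda^x/Z_n$ on $\{0,\dots,n\}$, and (4) gives

$$P_n:=\big(\bar v(\pi_n),\bar q(\pi_n)\big)=\Big(\frac{V_n}{Z_n},\frac{V_{n-1}}{Z_n}\Big). \tag{6}$$

Thus (5) says that the points $P_n$, $n\in\tilde{\mathcal X}$, lie on one line of positive slope.

It is argued informally in [4] that there should typically be at most two exceptional states. Our proof shows that a finite threshold also satisfies (5), which leads to a sharper count.

**Corollary 2.** *Suppose that a solution of (2) is not in Case 1.*

*(a) If no line contains $P_n$ for three different indices $n$, then Case 2 holds with $\tilde x<\infty$ and $|\tilde{\mathcal X}|=1$.*

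*(b) If $p\ge0$ and $v$ is a polynomial, then Case 2 holds with $\tilde x<\infty$.*

Part (b) covers the numerical examples of [4].

## V. Numerical Example

The following instance can be checked by hand. It is not needed for the proof of Theorem 1. Take $\lambda=2$, $p=2/5$, and the strictly decreasing reward given by $v(0)=9$ and $v(x)=4-x$ for $x\ge1$. For every $\nu\in\mathcal D$, equation (4) gives

$$2\bar q(\nu)=\bar v(\nu)+1-5\big(2\nu(0)-\nu(1)\big)\le\bar v(\nu)+1. \tag{7}$$

Therefore every policy has $B\le\bar v+1-(2\bar v-2/5)^+\le6/5$. Now consider this policy.

| State | $\sigma_1(x)$ | $\sigma_2(x)$ | $\mu(x)$ |
|---|---|---|---|
| $x=0$ | $1$ | $1$ | $1/15$ |
| $1\le x\le4$ | $0$ | $1$ | $2/15$ |
| $x\ge5$ | $1/2$ | $1/6$ | $(2/15)(2/3)^{x-5}$ |

The three rows contribute $9/15$, $12/15$ and $-18/15$ to $\bar v$. Hence $\bar v=1/5$, $q(1)=0$ and $q(2)=6/5$. It follows that $A=B=6/5$, so the policy is optimal, with revenue $12/5$.

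Case 1 fails at every $x\ge5$, and users are admitted with positive probability at every state. The threshold in Case 2 must therefore be infinite. Applying (7) to $\pi_n$ confirms (5) for all $n\ge1$, with $\epsilon_1=1/4$ and $\psi=1/2$.

*Remark.* Theorem 1, like Theorem 4 of [4], concerns the taxes of Section III. Contrary to the optimality claim in Theorem 3 of [4], other taxes can earn more when subsidies are allowed. Replace $(1/2,1/6)$ by $(2/3,0)$ in the last row, so that $q(1)=-1/5$ and $q(2)=7/5$. The taxes $t(1)=-1/5$ and $t(2)=14/5$ are then individually rational and incentive compatible, and they earn $13/5$.

## VI. Conclusion

We proved the structure theorem of [4] by reducing the designer's problem, whenever the priority rule fails, to a convex problem in the plane. The constants $\epsilon_1$ and $\psi$ describe a supporting line, and each exceptional state corresponds to a threshold policy on that line. The threshold in Case 2 can be infinite in general, but it is finite under either condition of Corollary 2.

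## Appendix

### A. Proof of Theorem 1

Let $\sigma$ be optimal, with stationary distribution $\mu$, and put $B^*=B(\mu)$. Suppose that Case 1 fails at a state $y$. Some type is admitted at $y$ with positive probability, so $\mu(y)>0$.

**Step 1: $\mu$ maximizes $B$ on $\mathcal D$.** At state $y$, move a small amount of admission probability from type 1 to type 2 if $v(y)>0$, and from type 2 to type 1 if $v(y)<0$. The failure of Case 1 makes this possible. The new policy $\sigma'$ has the same $\mu$, a larger $q(2)$ and a smaller $q(1)$. So it is feasible, with the same $B$ and with $A'>A$. If $A<B^*$, it would improve on $\sigma$. Therefore $A\ge B^*$, the optimal value of $\min\{A,B\}$ is $B^*$, and

$$A'>B^*,\qquad q'(2)>q'(1). \tag{8}$$

Suppose that some policy, feasible or not, had $B>B^*$. Mix it into $\sigma'$ with a small positive weight. The strict inequalities (8) persist by continuity, and the mixture has $B>B^*$ by concavity. This contradicts optimality.

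**Step 2: a line of positive slope.** By Step 1, the convex set $\{(\bar v(\nu),\bar q(\nu)):\nu\in\mathcal D\}$ lies on or below the graph of the convex function

$$h(u)=\tfrac12\big(B^*+(2u-p)^+\big),$$

and touches it at $\nu=\mu$. Two disjoint nonempty convex sets in the plane can be weakly separated by a line [9, Theorem 11.3]. Apply this to our set and the region strictly above the graph. That region extends over every $u$, so the line is not vertical. Write it as $u\mapsto2\epsilon_1u+\psi$. It lies on or below $h$ and meets it at $\bar v(\mu)$, and

$$\bar q(\nu)-2\epsilon_1\bar v(\nu)\le\psi\quad\text{for all }\nu\in\mathcal D,\quad\text{with equality at }\nu=\mu. \tag{9}$$

Since $h$ is constant on $(-\infty,p/2]$, we have $\epsilon_1\ge0$.

Suppose that $\epsilon_1=0$. Then $\bar v(\mu)$ minimizes $h$, so $2\bar v(\mu)\le p$. Now (3) and (8) give

$$q'(2)\ge A'>B^*=q'(1)+q'(2).$$

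Hence $q'(1)<0$, so users are admitted at a state with negative reward, and the sum (4) for $\mu$ has a negative term. Let $z$ be the first state with $v(z)<0$, and condition $\mu$ on $\{0,\dots,z\}$. The result is in $\mathcal D$. In (4), the conditioning deletes the terms with $x\ge z$, whose sum is negative. It multiplies the other terms, which are nonnegative, by a factor of at least 1. So $\bar q$ strictly increases, contradicting (9). Thus $\epsilon_1>0$.

**Step 3: every state with rejections is on the line.** Call $n$ a *rejection state* if $\mu(n+1)<\lambda\mu(n)$. For such $n$, we claim that

$$(1-\delta)\mu+\delta\pi_n\in\mathcal D\qquad\text{for all small }\delta\text{ of either sign}.$$

Indeed, among the inequalities $\nu(x)\ge0$ and $\nu(x+1)\le\lambda\nu(x)$, the only ones that are strict at $\pi_n$ are $\nu(x)\ge0$ for $x\le n$ and $\nu(n+1)\le\lambda\nu(n)$. These finitely many inequalities are also strict at $\mu$, so they persist for small $|\delta|$. In each of the others, the slack of $\mu$ is just multiplied by $1-\delta$.

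Along this segment, the left side of (9) is affine in $\delta$ and has an interior maximum at $\delta=0$. It is therefore constant, so $\bar q(\pi_n)-2\epsilon_1\bar v(\pi_n)=\psi$. By (6), this is the equation in (5).

Finally, let $\tilde x=\sup\{x:\mu(x)>0\}$, and let $\tilde{\mathcal X}$ be the set of rejection states below $\tilde x$. By (1) and our convention on unvisited states, nobody is admitted at any $x\ge\tilde x$. At any $x<\tilde x$ outside $\tilde{\mathcal X}$ we have $\mu(x+1)=\lambda\mu(x)>0$, so $\sigma_1(x)=\sigma_2(x)=1$. This is Case 2. ∎

### B. Proof of Corollary 2

We keep the notation of the preceding proof. If $\tilde x=\infty$, there are infinitely many rejection states, since otherwise $\mu$ would eventually grow geometrically.

(a) By Step 3 there are at most two rejection states, so $\tilde x<\infty$. Both $\tilde x$ and $y$ are rejection states, and $y<\tilde x$ because users are admitted at $y$. Hence $\tilde{\mathcal X}=\{y\}$.

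(b) Suppose that $\tilde x=\infty$. By Step 3, $G(n)=V_{n-1}-2\epsilon_1V_n-\psi Z_n$ has infinitely many zeros. Since $v$ is a polynomial, $G(n)=\lambda^nr(n)+c$ for a polynomial $r$ and a constant $c$. So $G$ vanishes identically. The equations $G(0)=G(1)=0$ give

$$v(0)=-2\epsilon_1\lambda\big(v(0)-v(1)\big)\le0.$$

Thus $v\le0$ everywhere. Since $v(y)\ne0$ and $\mu(y)>0$, we get $\bar v(\mu)<0\le p/2$. Then $h$ is constant near $\bar v(\mu)$, and a line of positive slope cannot touch it from below there. This contradicts Step 2. ∎
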